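# Economies of Scale in the Simultaneous Optimization of Land Use and Transportation: The Approximation Threshold without Density Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When investment costs are linear, the joint design of a land-use plan and a transportation network reduces to a pure land-use problem. We determine what happens when they are concave. We consider undirected networks with site costs, fixed integer numbers of trips between activities, and no limit on the number of activities per site. Let $n$ bound the numbers of nodes, links, activities and trips.

First, we give a randomized polynomial-time algorithm with approximation ratio $\exp(O(\sqrt{\ln n\ln\ln n}))$, for arbitrary nondecreasing concave link costs. Second, we prove that this ratio is optimal up to the constant in the exponent, unless NP has randomized quasi-polynomial algorithms. The lower bound holds on trees, for fixed charges and for every rational power law with exponent between zero and one. Third, under the same hypothesis, the problem with one activity per site has no $2^{(\log n)^{1-\varepsilon}}$-approximation, even if sites may be overfilled by that factor.

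## I INTRODUCTION

A planner who locates activities also determines the traffic that the network must carry, so the two decisions should be made together. Los (1978b) formulated this task by combining the quadratic assignment problem of Koopmans and Beckmann (1957) with discrete network design. In Los (1978a) he found conditions under which the network decisions can be eliminated. If delay depends on the ratio of flow to capacity, and investment is linear in capacity, then each link has a constant cost per trip. A shortest path computation then leaves only a land-use problem. Los regarded linearity as an acceptable compromise. It does, however, exclude fixed construction charges and economies of scale. We ask how well the joint problem can be solved when these are present.

Each half of the problem is well understood. With one activity per site, the land-use problem has no constant approximation ratio unless P = NP (Queyranne, 1986). Without that restriction it is the metric labeling problem, which has ratio $O(\log n)$ (Kleinberg and Tardos, 2002; Fakcharoenphol *et al.*, 2004). For a given land-use plan, network design with concave costs is the nonuniform buy-at-bulk problem. The ratio obtained for it by Charikar and Karagiozova (2005) has the same form as ours, but was later improved to a polylogarithmic one (Chekuri *et al.*, 2010; see Gholami and Hajiaghayi, 2026, for recent work).

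Some special cases of the joint problem also have polylogarithmic ratios. These include the group Steiner tree problem (Garg *et al.*, 2000) and set connectivity (Chekuri *et al.*, 2011). The strongest earlier lower bound that we know for the joint problem without density limits is the $\log^{2-\varepsilon}n$ bound inherited from group Steiner trees (Halperin and Krauthgamer, 2003). We know of no earlier subpolynomial upper bound.

We show that the best possible ratio is
$$\exp\big(\Theta(\sqrt{\ln n\,\ln\ln n})\big)$$
for undirected networks without density limits, unless NP has randomized quasi-polynomial algorithms. This grows faster than every power of $\log n$ and more slowly than every power of $n$. With economies of scale, the joint problem is therefore harder than either of its halves, yet it still admits a subpolynomial guarantee.

Section II formulates the model and states the results. Section III gives the algorithm, and section IV proves the lower bounds. Section V examines the assumptions, including user equilibrium and central facilities. Section VI concludes.

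## II The joint design problem with concave link costs

### Mathematical formulation of the problem and assumptions

We are given a connected network of potential links $a$ and a set of activities. There are $q_{ij}$ trips between each unordered pair of activities $i,j$. Placing $i$ at node $p$ has site cost $b_{ip}\in[0,\infty]$, finite for at least one $p$. A node that receives any activity also incurs an opening charge $e_p\ge0$.

A solution consists of a location $P(i)$ for each activity and a path from $P(i)$ to $P(j)$ for each pair. Let $v_a$ be the resulting number of trips on link $a$. The problem is

$$\text{(PS):}\qquad \min\ \sum_i b_{i,P(i)}+\sum_{p\text{ occupied}}e_p+\sum_a f_a(v_a). \tag{1}$$

The function $f_a$ covers both travel and investment. Suppose that travel time is $\sigma_a(v/z)$ at capacity $z$, and that this capacity costs $I_a(z)$. Optimizing the capacity gives

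$$f_a(v)=\inf_{u>0}\,\{v\,\sigma_a(u)+I_a(v/u)\}. \tag{2}$$

If $I_a$ is linear, so is $f_a$, which is Los's reduction. If $I_a$ is concave and nondecreasing, so is $f_a$. For a Bureau of Public Roads delay function of degree $\mu$ and $I_a(z)$ proportional to $z^\beta$, formula (2) has the form

$$f_a(v)=t_a\,(v+Kv^\gamma),\qquad \gamma=\frac{\beta(\mu+1)}{\mu+\beta}. \tag{3}$$

Thus $\gamma<1$ exactly when $\beta<1$. We put $0^0=0$, so that $\gamma=0$ represents a fixed charge plus a cost per trip.

### Assumptions implicit in this model

**E1:** Links are undirected, and $v_a$ counts trips in both directions.

**E2:** Each $f_a$ is concave and nondecreasing, with $f_a(0)=0$ and possibly a jump at zero. It can be evaluated in polynomial time; evaluation within a constant factor suffices. Different links may have unrelated functions.

**E3:** The $q_{ij}$ are nonnegative integers. The size $n$ is the largest of the numbers of nodes, links, activities and trips. Polynomial time means polynomial in $n$ and in the encoding length of the costs.

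**E4:** A node may receive any number of activities.

**E5:** The planner chooses the routes. By concavity, nothing is gained by splitting the trips of a pair.

### Statement of the results

**Theorem 1:** Under E1–E5, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a solution of (PS) whose cost is at most $\exp(O(\sqrt{\ln n\ln\ln n}))$ times the optimum.

The lower bounds use the following standard hypothesis.

**(H):** 3-SAT on formulas of size $N$ has no bounded-error randomized algorithm running in time $2^{(\log N)^{O(1)}}$.

**Theorem 2:** Assume (H). There is an absolute constant $c>0$ such that, for each rational $\gamma\in[0,1)$, no randomized quasi-polynomial algorithm approximates (PS) within
$$\exp\big(c(1-\gamma)\sqrt{\ln n\ln\ln n}\big).$$
This holds even when the network is a tree, there are no opening charges, all site costs are $0$ or $\infty$, and all links have costs (3) with a common value of $K$.

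**Theorem 3:** Assume (H), and fix a rational $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$. Consider instances of the kind in Theorem 2 that have as many usable sites as activities. Let $\mathrm{OPT}_1$ be the least cost with exactly one activity per site, and put $\Gamma_n=2^{(\log n)^{1-\varepsilon}}$. No randomized quasi-polynomial algorithm finds, whenever $\mathrm{OPT}_1$ is finite, a solution of cost at most $\Gamma_n\mathrm{OPT}_1$ with at most $\Gamma_n$ activities per site.

## III The design of a near-optimal plan and network

This section proves Theorem 1. We construct a shallow tree that represents every good solution approximately, and then round a linear program on that tree. We may assume that $n$ exceeds a suitable constant, since smaller instances can be enumerated.

Two published results are used.

**Sparse covers** (Awerbuch and Peleg, 1990). Given a pseudometric on at most $n+1$ points and $R>0$, one can construct in polynomial time a family of sets, called clusters, with three properties. Every ball of radius $R$ lies in a cluster. Every cluster has diameter at most $\kappa R$. Every point lies in at most $\kappa$ clusters. Here $\kappa=O(\log n)$.

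**Random partitions** (Bartal, 1996). Given a graph on at most $n+1$ nodes with lengths $r_a\ge0$, and $R>0$, there is a random partition of the nodes with two properties. Each part has a center from which all its nodes are within distance $R$ inside the part. Each link $a$ is cut with probability $O(\log n)\,r_a/R$.

### Reduction to fixed charges and rates

Replace each link $a$ by parallel copies, one for each power of two $V$ with $1\le V\le n$. This copy has fixed charge $F=f_a(V)$, paid if it is used, and rate $r=f_a(V)/V$ per trip.

By E2, $f_a(v)\le F+rv$ for all $v>0$, and $F+rv\le3f_a(v)$ when $V\le v<2V$. The optimum therefore increases by a factor of at most 3. Since $f_a$ is subadditive, a solution on the copies gives a solution on the original network at no greater cost. From now on, each link has a fixed charge $F_a$ and a rate $r_a$.

We guess an upper bound $U$ on the new optimum and rescale costs so that $U=n$. Nodes with $e_p>n$ are forbidden as sites, and their opening charges are set to zero. Finally, we add an artificial node $p_0$, also forbidden as a site. It is joined to every node by a link with fixed charge $0$ and rate $n^2$. A solution of cost less than $n^2$ sends no trips over these links.

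### The tree of clusters

Let
$$B=\big\lceil \exp\sqrt{\ln n\ln\ln n}\,\big\rceil,\qquad m=\lceil\log_B n\rceil .$$
For $1\le g\le2m$ and $0\le h\le m$, let $d_{gh}$ be the shortest path distance for the link weights

$$r_a/B^{g}+F_a/B^{h}. \tag{4}$$

Mixing two link weights in this way follows Haeupler *et al.* (2021). Let $\mathcal C_{gh}$ be a sparse cover for $d_{gh}$ with $R=6$. For $\mathcal C_{2m,m}$ we take the single cluster of all nodes, which has diameter at most 2 because of $p_0$. Let each $\mathcal C_{0h}$ consist of the singletons.

A vertex of the tree $T$ is a sequence $(g_0,h_0,C_0),\dots,(g_l,h_l,C_l)$ such that:

- $(g_0,h_0)=(2m,m)$, and each step lowers exactly one index by one;
- $C_t\in\mathcal C_{g_th_t}$ for all $t$, and $g_t\ge1$ for $t<l$;
- the clusters $C_0,\dots,C_l$ have a common point.

The *index* of this vertex is $(g_l,h_l)$. Its parent is obtained by deleting the last entry. The leaves are the vertices with $g_l=0$, and each leaf stands for one network node.

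The depth of $T$ is at most $3m$. Once a common point is fixed, each step has at most $2\kappa$ possibilities. Hence $T$ has at most $(n+1)(2\kappa)^{3m+1}\le n^2$ vertices.

If the parent of $s$ has index $(g,h)$, give the edge above $s$ the length $w_s=B^g$ and give $s$ the charge $c_s=B^h$. If $s$ is a leaf standing for $p$, add $e_p$ to $c_s$ and put $b_{is}=b_{ip}$. Lengths do not increase downwards, and $c_s\le2Bn$.

A *tree plan* assigns activities to leaves. Its cost $\Psi$ is the sum of three terms: the site costs, the charges of all non-root vertices with an activity in their subtree, and $\sum q_{ij}\operatorname{dist}_w(i,j)$.

**Lemma 1:** A tree plan of cost $\Psi$ can be converted in polynomial time into a network solution of cost at most $6\kappa\Psi$.

**Proof:** Represent each vertex by a common point of its clusters. Let the parent of $s$ have index $(g,h)$. The representatives of $s$ and its parent both lie in the parent's last cluster. By (4), they are joined by a path with total rate at most $6\kappa B^g$ and total fixed charge at most $6\kappa B^h$.

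Build this path for every $s$ whose charge is paid. Route each pair along the image of its tree path, removing cycles. Each term of $\Psi$ is multiplied by at most $6\kappa$. ∎

**Lemma 2:** If there is a network solution of cost at most $n$, there is a tree plan of cost $O(Bm^2n\log n)$.

**Proof:** Let $G^*$ consist of all nodes, the links used by the solution, and the artificial links. Its total fixed charge is at most $n$.

*Partitions by rate.* Let $\mathcal P_{2m}$ have one part, with center $p_0$. For $g=2m-1,\dots,1$, obtain $\mathcal P_g$ by applying a random partition with lengths $r_a$ and radius $B^g$ inside each part of $\mathcal P_{g+1}$. Let $\mathcal P_0$ consist of the singletons. Equal sets at different levels are regarded as different parts.

Every part $S\in\mathcal P_g$ has a spanning tree $T_S$ in $G^*[S]$, rooted at its center, whose root paths have total rate at most $B^g$. Let $F(S)$ be the total fixed charge of $G^*[S]$. Let $h(S)$ be the least $h\ge0$ with $F(S)\le B^h$, except that $h(S)=m$ for the top part. Then $h(S)$ does not increase on passing to a subpart, and

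$$\sum_{S\in\mathcal P_g}F(S)\le n\quad\text{for every }g. \tag{5}$$

*Pieces by fixed charge.* Let $S\in\mathcal P_g$ with $g\ge1$. Write $\delta(p)$ for the fixed charge of the root path to $p$ in $T_S$, and draw $\xi$ uniformly from $[0,B^m)$. For $0\le h<h(S)$, delete the links of $T_S$ whose ends have different values of $\lfloor(\delta(p)+\xi)/B^h\rfloor$. Call the remaining components the $h$-pieces of $S$. For every part, including singletons, the only $h(S)$-piece is $S$ itself.

The pieces are nested, and the expected number of $h$-pieces is at most $1+F(S)/B^h$. The path in $T_S$ between two nodes of an $h$-piece has rate at most $2B^g$ and fixed charge at most $2B^h$. Each $h$-piece therefore has $d_{gh}$-diameter at most 4.

*An auxiliary tree.* Form a tree whose vertices are the triples $(S,h,X)$, where $X$ is an $h$-piece of $S$. If $S\in\mathcal P_g$, the triple has index $(g,h)$. Parents are defined as follows.

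- If $h<h(S)$, the parent of $(S,h,X)$ is $(S,h+1,X')$, where $X'\supseteq X$.
- If $S'\in\mathcal P_{g-1}$ lies in $S\in\mathcal P_g$, the parent of $(S',h(S'),S')$ is $(S,h(S'),X)$, where $X$ contains the center of $S'$.

Discard the vertices whose subtree contains no part of $\mathcal P_0$.

Consider a network node $p$ whose singleton lies below $(S,h,X)$, with $g\ge1$. Then $p$ belongs to a part $S'\in\mathcal P_{g-1}$ with $h(S')\le h$ and center in $X$. The path in $T_{S'}$ from $p$ to that center has weight (4) at most 2. All such nodes $p$ thus lie in one $d_{gh}$-ball of radius 6, and hence in one cluster of $\mathcal C_{gh}$.

Choose such a cluster for each auxiliary vertex, taking the singleton when $g=0$. The clusters along any root path have a common point. This maps the auxiliary tree into $T$, preserving parents and indices. Assign each activity to the image of the singleton at which it is located. Site costs and opening charges are unchanged.

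*The other charges.* For $h<h(S)$, the expected total charge of the vertices $(S,h,X)$ is at most $B^{h+1}+BF(S)$. This is at most $2BF(S)$ by the choice of $h(S)$, or at most $2Bn$ for the top part. A non-root vertex $(S,h(S),S)$ has charge $B^{h(S)}\le1+BF(S)$. By (5), these charges total $O(Bm^2n)$ in expectation.

*Travel.* Suppose that a pair uses a path of total rate $\lambda$ in the given solution. Let $g$ be the lowest level at which its two locations share a part. Their distance in $T$ is at most $6mB^g$.

If $g\ge2$, some link of the path was first cut in forming a partition $\mathcal P_{g'}$ with $g'\ge g-1$. Therefore
$$\mathbb E\,B^g\le B+\sum_{g'=1}^{2m-1}B^{g'+1}\,O(\log n)\frac{\lambda}{B^{g'}}=B+O(Bm\log n)\,\lambda .$$
There are at most $n$ trips, and their rates sum to at most $n$. The expected travel cost is thus $O(Bm^2n\log n)$. Some outcome of the random choices attains the stated bound. ∎

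### Solution method

Let $x_{is}$ be the fraction of activity $i$ placed in the subtree of $s$. Consider the linear program

$$\min\ \sum_i\sum_{s\text{ leaf}}b_{is}x_{is}+\sum_{s\ne\text{root}}c_sy_s+\sum_{i<j}q_{ij}\sum_{s\ne\text{root}}w_s|x_{is}-x_{js}| \tag{6}$$

subject to $x_{i,\text{root}}=1$, to $0\le x_{is}\le y_s\le1$, and to $x_{is}=\sum_{s'\text{ child of }s}x_{is'}$ at internal vertices. Variables with infinite site cost are set to zero. Its value $\Psi^*$ is at most the cost of any tree plan.

We round by exponential clocks (see Buchbinder *et al.*, 2013). Give each vertex $s$ an independent exponential variable $Z_s$ of mean 1, shared by all activities. Each activity $i$ starts at the root. It repeatedly moves to the child $s'$ that minimizes $Z_{s'}/x_{is'}$.

**Lemma 3:** Put $L=2\ln n$. With probability at least $1/2$, the resulting tree plan costs $O(L^{6m})(\Psi^*+Bn)$.

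**Proof:** *Site costs.* From $s$, activity $i$ moves to $s'$ with probability $x_{is'}/x_{is}$. It therefore reaches $s$ with probability $x_{is}$, and its expected site cost is the one in (6).

*Travel.* Suppose that $i$ and $j$ are both at $s$, with transition distributions $\nu$ and $\nu'$. A child $s'$ in the support of both distributions is chosen by both activities with probability
$$\Big(\sum_t\max\{\nu_t/\nu_{s'},\,\nu'_t/\nu'_{s'}\}\Big)^{-1}\ \ge\ \frac{\min(\nu_{s'},\nu'_{s'})}{\sum_t\max(\nu_t,\nu'_t)} .$$
Summing over $s'$ shows that they separate with probability at most
$$\|\nu-\nu'\|_1\le\frac{2}{x_{is}}\sum_{s'}|x_{is'}-x_{js'}|.$$
They both reach $s$ with probability at most $x_{is}$. If they separate there, their final distance is at most $6mw_{s'}$, where $w_{s'}$ is the same for all children of $s$. The expected travel cost is thus at most $12m$ times the last term of (6).

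*Charges.* At each move of an activity, the minimum of $Z_{s'}/\nu_{s'}$ is exponential with mean 1. Let $\mathcal G$ be the event that all these minima are at most $L$. It fails with probability at most $3mn\,e^{-L}\le1/4$.

Let $s_1,\dots,s_l=s$ be the path below the root to $s$, and put $\zeta_t=Z_{s_t}/L$. Suppose that $\mathcal G$ holds and that some activity $i$ reaches $s$. Then each $\zeta_t$ is at most the corresponding transition probability of $i$. Consequently
$$\zeta\in[0,1]^l\quad\text{and}\quad\prod_t\zeta_t\le x_{is}\le y_s .$$
The resulting condition $\prod_t\zeta_t\le y_s$ does not involve $i$, so no union bound over activities is needed. The density of $\zeta$ is at most $L^l$. Hence

$$\Pr[\mathcal G\text{ and }s\text{ is reached}]\le L^l\int_{[0,1]^l}\Big(\frac{y_s}{\prod_t\zeta_t}\Big)^{1-1/L}d\zeta=L^{2l}y_s^{1-1/L}\le e\,L^{6m}(y_s+n^{-2}). \tag{7}$$

The last inequality follows by treating $y_s\ge e^{-L}$ and $y_s<e^{-L}$ separately. Also $\sum_sc_sn^{-2}\le2Bn$. The expectation of $\Psi\,\mathbf 1_{\mathcal G}$ is therefore $O(L^{6m})(\Psi^*+Bn)$, and Markov's inequality completes the proof. ∎

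The method for (PS) is as follows.

1. Replace the links by their parallel copies. Let $\eta_0$ be the least positive cost coefficient; if there is none, every finite-cost solution is optimal.
2. For each power of two $U$ from $\eta_0/n$ up to twice the cost of some feasible solution, perform steps 3 to 5.
3. Rescale, and construct $T$.
4. Solve (6), if it is feasible, and round its solution.
5. Convert the tree plan by Lemma 1. Discard the result if it uses an artificial link.
6. Return the cheapest solution found.

**Proof of Theorem 1:** Suppose that $U$ is at least the optimum on the parallel copies. By Lemmas 1–3, with probability at least $1/2$ we obtain a solution of cost at most $\rho U$, where
$$\rho=O(\kappa\,L^{6m}Bm^2\log n)=\exp\big(O(\sqrt{\ln n\ln\ln n})\big).$$
Since $\rho<n/2$, this solution uses no artificial link. If the optimum is positive, one such $U$ is within a factor 2 of it. If the optimum is zero, the smallest $U$ gives a cost below $\eta_0$, which must be zero. All steps take polynomial time, with the random variables sampled to polynomial precision. ∎

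## IV The limits of approximation

This section proves Theorems 2 and 3. We first construct a two-stage location problem in which every plan for an unsatisfiable formula must scatter its traffic. We then nest this problem inside itself.

Recursive composition on a tree was used by Halperin and Krauthgamer (2003), and encoding labels by set systems goes back to Lund and Yannakakis (1994). Here the trips between activities force the losses at successive levels to multiply. The loss at one level comes from mixing many scales, as in the counting arguments for universal trees (Czerwiński *et al.*, 2019).

### The source problem

We use label cover in the following form (Arora *et al.*, 1998; Raz, 1998; Feige, 1998). There is a constant $c_0\in(0,1]$ for which the following holds. From a 3-SAT formula of size $N$ and an integer $t\ge1$, one can construct in time $N^{O(t)}$:

- a biregular bipartite graph with sides $X$ and $Y$;
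- an alphabet $\Sigma$ of size at most $8^t$;
- a map $\pi_{xy}:\Sigma\to\{0,1\}^t$ for each edge $xy$.

A labeling $\ell$ gives each $x$ a label in $\Sigma$ and each $y$ a label in $\{0,1\}^t$. It satisfies $xy$ if $\pi_{xy}(\ell(x))=\ell(y)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $2^{-c_0t}$ of the edges.

Put $k=|X|$. By taking disjoint copies, we may assume $N^t\le k\le N^{O(t)}$. Put $J=\lfloor c_0t/5\rfloor$, so that in the unsatisfiable case the satisfied fraction is at most $2^{-5J}$.

### A two-stage location problem

Identify $\{0,1\}^t$ with the field of $2^t$ elements, and call the elements of $\mathbb Z_k$ *districts*. A *question* is a tuple $Q=(y,j,A,A',\xi)$, where $y\in Y$, $1\le j\le J$, $A$ and $A'$ are field elements, and $\xi\in\mathbb Z_k$. It maps labels to districts by

$$\phi_Q(\beta)=\xi+[A\beta+A']_j\pmod k, \tag{8}$$

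where $[\cdot]_j$ is the integer formed by the first $j$ bits. Questions are always drawn uniformly, and $x$ then denotes a uniform neighbor of $y$. By biregularity, $x$ is uniform in $X$.

A *lot* is a triple $(d,x,\alpha)\in\mathbb Z_k\times X\times\Sigma$. It *suits* the pair $(Q,x)$ if $\phi_Q(\pi_{xy}(\alpha))=d$. For a set $\Lambda$ of lots, write
$$\Lambda(d,x)=\{\alpha:(d,x,\alpha)\in\Lambda\}.$$
Let $S_\Lambda(Q,d)$ be the fraction of neighbors $x$ of $y$ for which some lot of $\Lambda$ in district $d$ suits $(Q,x)$.

**Lemma 4:** Suppose that the formula is unsatisfiable. For every $\Lambda$ and every $j$, with $R=2^j$,

$$\mathbb E\Big[\sum_dS_\Lambda(Q,d)^2\ \Big|\ j\Big]\le2\,\mathbb E_{d,x}\min\Big\{R,\frac{|\Lambda(d,x)|^2}{R}\Big\}+2^{-2J}, \tag{9}$$

where $d$ and $x$ on the right are independent and uniform. Consequently

$$\mathbb E_Q\max_dS_\Lambda(Q,d)\le\sqrt{\frac{8|\Lambda|}{Jk^2}}+2^{-J}. \tag{10}$$

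**Proof:** Fix $j$ and $d$. We have $S_\Lambda(Q,d)=0$ unless $d\in\xi+\{0,\dots,R-1\}$, which happens with probability $R/k$. Fix such a $\xi$. Over the choice of $A$ and $A'$, the events $\phi_Q(\beta)=d$ have probability $1/R$ and are pairwise independent.

The square $S_\Lambda(Q,d)^2$ is the probability that two independent neighbors $x,x'$ of $y$ both have a suitable lot of $\Lambda$ in district $d$. Put $\lambda=|\Lambda(d,x)|$ and $\lambda'=|\Lambda(d,x')|$. Call $(y,x,x')$ *exceptional* if $\lambda,\lambda'\le R$ and the sets $\pi_{xy}(\Lambda(d,x))$ and $\pi_{x'y}(\Lambda(d,x'))$ intersect.

To bound the probability of an exceptional triple, label each $x$ by a random member of $\Lambda(d,x)$. Independently, label each $y$ by choosing a random neighbor $x'$ and projecting a random member of $\Lambda(d,x')$. Use arbitrary labels when a list is empty. The expected satisfied fraction is at least $R^{-2}\Pr[\text{exceptional}]$. Hence $\Pr[\text{exceptional}]\le R^22^{-5J}$.

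For any other triple, the probability over $A,A'$ that both neighbors have a suitable lot is at most
$$\min\{1,\lambda^2/R^2\}+\min\{1,\lambda'^2/R^2\}.$$
Indeed, this expression is at least 1 if either list is longer than $R$. Otherwise the projected lists are disjoint, and pairwise independence gives the bound $\lambda\lambda'/R^2$.

Averaging over triples, multiplying by $R/k$ and summing over $d$ proves (9), since $R^32^{-5J}\le2^{-2J}$.

For every $\lambda\ge0$, two geometric series give $\sum_j\min\{2^j,\lambda^2/2^j\}\le4\lambda$. Moreover, $\mathbb E_{d,x}|\Lambda(d,x)|=|\Lambda|/k^2$. Averaging (9) over $j$ therefore gives
$$\mathbb E\sum_dS_\Lambda(Q,d)^2\le \frac{8|\Lambda|}{Jk^2}+2^{-2J}.$$
Inequality (10) follows from $(\mathbb E\max_dS_\Lambda)^2\le\mathbb E\sum_dS_\Lambda^2$. ∎

For a satisfiable formula, the $k^2$ lots $(d,x,\ell(x))$ serve every pair $(Q,x)$, in a district that depends only on $Q$. By (10), an unsatisfiable formula requires $\Omega(Jk^2)$ lots to serve even half of the pairs in this way.

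### The nested instance

Fix an integer $D\ge1$.

*Network.* The nodes are the prefixes of the sequences
$$d_1,\ (x_1,\alpha_1),\ \dots,\ d_D,\ (x_D,\alpha_D),$$
with $d_i\in\mathbb Z_k$ and $(x_i,\alpha_i)\in X\times\Sigma$. They form a tree of depth $2D$. The link above a node of depth $l$ has cost $k^{-l}(v+v^\gamma)$.

*Activities.* The activities are the prefixes of the sequences $Q_1,x_1,\dots,Q_D,x_D$, where $x_i$ is a neighbor of the vertex $y$ of $Q_i$. The *level* of an activity is its length, and its *parent* is obtained by deleting the last entry. Let $N_l$ be the number of activities of level $l$. Each activity of level $l\ge1$ exchanges $k^l/N_l$ trips with its parent. There are no other trips.

*Sites.* An activity of level $l$ must be placed at depth $l$. If it ends with $Q,x$, the last two entries of its node must form a lot that suits $(Q,x)$. Permitted placements have site cost zero.

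We use fractional trips for convenience. Multiplying them by $N_{2D}$ makes them integers and puts the costs in the form (3), with $K=N_{2D}^{1-\gamma}$. Rounding $K$ up to an integer changes costs by a factor of at most 2. Since $k\ge N^t$, the resulting instance has size

$$n=k^{\Theta(D)}. \tag{11}$$

**Lemma 5:** If the formula is satisfiable, there is a solution of cost $4D$.

**Proof:** Let $\ell$ satisfy every edge. Place each activity at the node obtained by replacing each $Q_i$ with $\phi_{Q_i}(\ell(y_i))$ and each $x_i$ with $(x_i,\ell(x_i))$. These placements are permitted, and each non-root activity is at a child of its parent's node.

Because of the shift $\xi$, the district is uniform and independent of $x$. The activities of level $l$ are therefore spread evenly over $k^l$ nodes. The link above each of these nodes carries flow 1 and costs $2k^{-l}$. Each of the $2D$ levels thus costs 2. ∎

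In an arbitrary plan, call a non-root activity *regular* if it is placed at a child of its parent's node. The trips of an irregular activity of level $l$ cross a link above a node of depth $l-1$. They therefore contribute at least $k/N_l$ to the linear part of the cost. Let $\eta$ be the probability that a uniform activity of level $2D$ has an irregular prefix, the activity itself included. Then

$$\eta\le\text{cost}/k. \tag{12}$$

**Lemma 6:** Take $t=\lceil\log_2N\rceil$ and $D=\lceil\ln k/\ln J\rceil$. If $N$ is large and the formula is unsatisfiable, every solution costs at least $k^{(1-\gamma)/2}$.

**Proof:** We may assume that the cost is at most $\sqrt k$, so that $\eta\le k^{-1/2}$. Draw a uniform activity of level $2D$, and let $P$ be its location. Let $W_i$ be the lot formed by the last two entries of the location of its prefix of level $2i$. Write $H$ for entropy, with natural logarithms.

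Condition on the prefix $\omega$ of level $2i-2$. Let $d(Q)$ be the last entry of the location of $\omega Q$, and let $\eta_\omega$ be the probability that $\omega Qx$ is irregular. When $\omega Qx$ is regular, $W_i$ is a suitable lot in district $d(Q)$. By (10), for every set $\Lambda$,
$$\Pr[W_i\in\Lambda\mid\omega]\le\sqrt{|\Lambda|\,e^{-M}}+2^{-J}+\eta_\omega,\qquad M=\ln(Jk^2/8).$$

Let $\Lambda_\tau$ be the set of lots with conditional probability at least $e^{-\tau}$. It has at most $e^\tau$ members. Therefore
$$H(W_i\mid\text{prefix}=\omega)=\int_0^\infty\Pr[W_i\notin\Lambda_\tau\mid\omega]\,d\tau\ \ge\ \int_0^M\big(1-e^{(\tau-M)/2}-2^{-J}-\eta_\omega\big)\,d\tau .$$
Here $M=O(t^2)$, $J=\Theta(t)$ and $\mathbb E\,\eta_\omega\le\eta$. The average of the right side over $\omega$ is thus at least $M-3$ for large $N$.

The prefix $\omega$ determines $W_1,\dots,W_{i-1}$. By the chain rule,
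$$H(W_1,\dots,W_D)\ge D(M-3).$$
With probability at least $1-\eta$, the leaf $P$ equals $(W_1,\dots,W_D)$. By Fano's inequality,
$$H(W_1,\dots,W_D)\le H(P)+\ln2+\eta\ln n\le H(P)+1 .$$
For large $N$ it follows that

$$H(P)-2D\ln k\ \ge\ D\big(\ln(J/8)-3\big)-1\ \ge\ \tfrac12\ln k. \tag{13}$$

Let $\nu$ be the distribution of $P$. Parents of last-level activities are never placed at leaves, so the link above leaf $p$ carries flow $k^{2D}\nu(p)$. By Jensen's inequality, these links alone cost at least

$$\sum_pk^{-2D}\big(k^{2D}\nu(p)\big)^\gamma=\mathbb E\big[(k^{2D}\nu(P))^{\gamma-1}\big]\ \ge\ e^{(1-\gamma)(H(P)-2D\ln k)}. \tag{14}$$

Together with (13), this proves the lemma. ∎

**Proof of Theorem 2:** With the parameters of Lemma 6, $\ln k=\Theta(\log^2N)$ and $\ln J=\Theta(\ln\ln k)$. By (11),
$$\ln n=\Theta\Big(\frac{\ln^2k}{\ln\ln k}\Big),\qquad\text{so}\qquad \sqrt{\ln n\ln\ln n}=\Theta(\ln k).$$
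The construction takes time quasi-polynomial in $N$. After the rounding of $K$, Lemmas 5 and 6 separate the two cases by a factor of at least $k^{(1-\gamma)/2}/(8D)$. This exceeds $k^{(1-\gamma)/3}$ for large $N$. For a small enough absolute constant $c$, an algorithm with the stated ratio would therefore contradict (H). ∎

### One activity per site

**Proof of Theorem 3:** Use the same construction with $D=1$ and $t=\lceil\log_2N\rceil^{\lceil2/\varepsilon\rceil}$, keeping only the questions with $j=J$. Put $R=2^J$ and $\Gamma=R^{1/10}$.

Sites are now pendant nodes, attached by links of zero cost. For each district $d$ and each $y$, attach to $d$ exactly $N_1/(k|Y|)$ sites. A question may use only the sites belonging to its own $y$. Attach to the root and to each leaf enough sites for all activities permitted there. Finally, add activities with no trips, permitted at every site, until there are as many activities as sites.

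If the formula is satisfiable, the plan of Lemma 5 spreads the questions with a given $y$ evenly over the districts. Hence $\mathrm{OPT}_1\le4$.

Suppose that the formula is unsatisfiable. Consider a plan of cost at most $\sqrt k$ with at most $\Gamma$ activities per site. The district $d(Q)$ of a random question satisfies $\Pr[d(Q)=d\mid y]\le\Gamma/k$. Let $P$ be the lot of a random pair $(Q,x)$, and let $\nu$ be its distribution. Put
$$\Lambda=\{p:\nu(p)\ge1/(\Gamma k^2)\},$$
so that $|\Lambda|\le\Gamma k^2$. If $P\in\Lambda$, one of three events occurs.

1. The activity $(Q,x)$ is irregular. By (12), this has probability at most $k^{-1/2}$.
2. The list $\Lambda(d(Q),x)$ has more than $R^{1/4}$ members. Its expected size is at most $\Gamma|\Lambda|/k^2\le\Gamma^2$, so this has probability at most $R^{-1/20}$.
3. That list has at most $R^{1/4}$ members and supplies a suitable lot. Apply (9) to $\Lambda$ with all longer lists emptied. This bounds the probability by $(2R^{-1/2}+R^{-2})^{1/2}$.

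Thus $\Pr[P\in\Lambda]\le1/2$ for large $N$. By the equality in (14), the cost is at least $\Gamma^{1-\gamma}/2$. Plans of cost above $\sqrt k$ satisfy this bound as well.

Finally, $\log n=O(t\log N)=O(t^{1+\varepsilon/2})$, whereas $\log\Gamma=\Omega(t)$. For large $N$, both $\Gamma$ and the gap in cost therefore exceed $\Gamma_n$. An algorithm as in the theorem would contradict (H). ∎

## V Discussion of the assumptions of the model

**E1:** Symmetry is used in the sparse covers and the random partitions. We make no algorithmic claim for one-way networks.

**E2:** Theorem 1 also covers whole lanes. If a lane of capacity $z_0$ costs $\ell$, the investment $\ell\lceil z/z_0\rceil$ is within a factor 2 of the concave cost $\ell(1+z/z_0)$ for $z>0$. Rounding a capacity up does not increase delay.

**E3:** Fixed trips can represent central facilities whose number is chosen at a price. For each facility type, attach a pendant node at zero link cost to each candidate location, with the cost of the facility as its opening charge. Give each demand activity a companion that is confined to these nodes and receives its trips of that type. Theorem 1 then applies. This differs from Los's model, in which the number of facilities is prescribed and facilities may exchange trips.

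Opening charges alone produce the same threshold. In the instance for $\gamma=0$, remove the fixed charges from the links and give every leaf the opening charge $k^{-2D}$. The plan of Lemma 5 still costs at most $4D$, and the proof of Lemma 6 is unchanged. The result is an instance of metric labeling with label costs, a problem studied in computer vision by Delong *et al.* (2012). Under (H), with integer weights counted in $n$, its best ratio is therefore also $\exp(\Theta(\sqrt{\ln n\ln\ln n}))$.

**E4:** This is the main departure from Los's formulation. Theorem 3 shows that, under (H), Theorem 1 cannot be extended to hard density limits, even if they may be greatly exceeded. Density can instead be priced. If floor space at a node is bought in identical modules, its cost is within a factor 2 of an opening charge plus a site cost per activity.

**E5:** User equilibrium costs at most a further factor 2, by the capacity reduction of Marcotte (1986; see also Gairing *et al.*, 2017). Suppose that $I_a$ is concave and strictly increasing, and that $\sigma_a$ is convex and strictly increasing. For each link built in a given solution, take a supporting line $F_a+\ell_az$ of $I_a$ at the chosen capacity. Let
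$$\theta_a=\min_{u>0}\{\sigma_a(u)+\ell_a/u\}$$
be Los's cost per trip, attained at $\bar u_a$. The link currently costs at least $F_a+\theta_av_a$.

Reroute all trips on $\theta$-shortest paths among the built links, and omit the links left empty. The new flows $v'_a$ satisfy $\sum\theta_av'_a\le\sum\theta_av_a$. Choose each capacity so that the delay equals $\theta_a$. The flows are then a user equilibrium. The ratio of flow to capacity is at least $\bar u_a$, so the link costs at most $F_a+2\theta_av'_a$. The lower bounds also hold under user equilibrium, since routes in a tree are unique.

## VI Conclusion

For undirected networks without density limits, and under (H), the best approximation ratio for the joint problem with concave costs is $\exp(\Theta(\sqrt{\ln n\ln\ln n}))$. In the absence of opening charges, the ratio is $O(\log n)$ when link costs are linear. It is polylogarithmic when the land-use plan is given. No efficient reduction to these two simpler problems can therefore preserve approximation within polylogarithmic factors, for any fixed rational exponent $0\le\gamma<1$. In this sense, linearity is essential to Los's reduction.

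These are worst-case results, and we have not tested the algorithm numerically. The constant in the exponent remains open, as does the best ratio for geometric networks with uniform site costs.
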